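# Efficient Parameter Estimation for Interacting Diffusions on an Unobserved Random Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ diffusions on a fixed time interval. They start independently from a known law and interact along the edges of an undirected Erdős–Rényi graph, which is not observed. For bounded $C^2$ coefficients with bounded derivatives, we prove local asymptotic normality at rate $\sqrt N$, jointly in the drift parameter and the inverse mean degree. The result covers all mean degrees from a constant up to the complete graph, with no smallness condition on the interaction or the horizon. The main step shows that the score is asymptotically an average of a function of single trajectories, even at bounded degree. Under an identifiability condition at time zero, a moment estimator attains the inverse Fisher information, as does the maximum likelihood estimator away from the boundary of the parameter set. Under the same condition, the data become indistinguishable from the mean-field particle system exactly when the mean degree is much larger than $\sqrt N$.

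## 1 Introduction

### Background

Consider the McKean–Vlasov SDE on $\mathbb R^d$ with parameter $\theta\in\mathbb R^p$,
$$
d\bar x_t=B(\theta,\bar x_t,\mu_t)dt+dw_t,\qquad B(\theta,x,\mu)=b(\theta,x)+\int\phi(\theta,x,y)\mu(dy),\qquad \mu_t=\mathrm{Law}(\bar x_t).\tag{1}
$$
It is the limit of the interacting particle system (IPS) in which each of $N$ particles feels every other with weight $1/N$. When the IPS is observed on $[0,T]$, the maximum likelihood estimator (MLE) is asymptotically normal as $N\to\infty$ [Kas90, SKPP], with information
$$
I_T(\theta)=\int_0^T\mathbb E\big[\nabla_\theta B\,\nabla_\theta B^\top(\theta,\bar x_t,\mu_t)\big]dt .
$$
Local asymptotic normality (LAN) is proved in [DH23]. There are also online estimators [SKPP23, SKP26] and multi-species extensions [NPK26].

On a random graph with mean degree $\lambda$, the probabilistic theory is well developed.

- The limit is still (1) when $\lambda\to\infty$ [DGL16, OR18].
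- Mean-field central limit theorems hold for dense graphs [BBW16], for $\lambda\gg N^{3/4}$ [CLP22], and, with degree-normalised weights, for $\lambda\gg\sqrt N$ [SY26].
- When $\lambda$ is bounded, neighbours remain correlated and the limit is a system on a random tree [ORS20, LRW23].

Less is known about inference when the graph is hidden. One approach fits the whole adjacency matrix [LGD26]. The closest works to ours are [DF16] and [CLO24], which estimate the edge density of a dense hidden graph from Hawkes processes and binary chains. For its model, [CLO24] leaves open both the optimality of the rate and the sparse case.

### Motivation

Sharrock, Kantas, Pavliotis and Parpas [SKPP] propose estimation for diffusions on random graphs as a direction for future work. In applications the network is rarely recorded. This raises three questions. How accurately can the drift and the connectivity be estimated? Can that accuracy be reached without summing the likelihood over all graphs? When is it harmless to fit the mean-field model?

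We answer these questions on a fixed horizon, for bounded smooth coefficients. Theorems 1 and 2 give the information bound at every degree. Under an identifiability condition, Theorem 3 attains it using only averages over single trajectories, and Theorem 4 gives the range of validity of mean-field inference. To our knowledge, no efficiency theory was previously available for this model with a hidden graph.

## 2 The Model

### The Model

Let $A$ be the adjacency matrix of an undirected Erdős–Rényi graph on $\{1,\dots,N\}$, with edge probability $\rho=\lambda/N$. Put $\kappa=1/\lambda$. The particles solve
$$
dx^i_t=B^i_t\,dt+dw^i_t,\qquad B^i_t=b(\theta,x^i_t)+\kappa\sum_{j\ne i}A_{ij}\phi_{ij,t},\qquad \phi_{ij,t}=\phi(\theta,x^i_t,x^j_t).\tag{2}
$$
The $x_0^i$ have a known law $\mu_0$. The initial positions, the Brownian motions and the edges are all independent. We observe $x=(x^1,\dots,x^N)\in\mathcal C^N$, where $\mathcal C=C([0,T];\mathbb R^d)$. The unknown parameter is $\vartheta=(\theta,\kappa)$, and $P^N_\vartheta$ is the law of $x$.

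The value $\kappa=1/N$ gives the IPS. Including the self-interaction $j=i$ would change its law by $O(1/N)$ in relative entropy.

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is open and convex. For $\theta\in\Theta$, the functions $b$ and $\phi$ are bounded and $C^2$ in all variables, with bounded first and second derivatives.

A sequence is *admissible* if $\vartheta_N\in\Theta\times[1/N,\infty)$. For an admissible sequence with limit $\vartheta=(\theta,\kappa)\in\Theta\times[0,\infty)$, there are two cases.

- **Case I (bounded degree):** $\kappa>0$.
- **Case II (diverging degree):** $\kappa=0$. The divergence may be arbitrarily slow.

Constants may depend on $T$, on the coefficients, and on an upper bound $\bar\kappa$ for $\kappa_N$. In statements specific to Case I, they may also depend on a lower bound for $\kappa_N$. We write BL for bounded Lipschitz functions, and
$$
G_N(f)=N^{-1/2}\sum_i\big(f(x^i)-\mathbb Ef(x^i)\big).
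$$

### The Likelihood Function

Let $Q$ be the law of $N$ independent Brownian motions started from $\mu_0$. Let $L(\theta,J)$ be the Girsanov density with respect to $Q$ of (2), with $\kappa A$ replaced by a symmetric weight matrix $J$. The likelihood, log-likelihood and normalised score are
$$
Z_N(\vartheta)=\sum_A\mathbb P_\kappa(A)L(\theta,\kappa A),\qquad \mathcal L_N=\log Z_N,\qquad \Delta_N=N^{-1/2}\nabla_\vartheta\mathcal L_N .
$$
We use the version that is $C^1$ in $\vartheta$, which exists by Kolmogorov's criterion and the stochastic Fubini theorem.

For a pair $e=\{i,j\}$, set
$$
Y_{e,t}=\int_0^t\phi_{ij}\cdot dw^i+\int_0^t\phi_{ji}\cdot dw^j,\qquad \mathcal E_{e,t}(v)=\exp\big(vY_{e,t}-\tfrac12v^2\langle Y_e\rangle_t\big),
$$
and omit $t$ when $t=T$. Increasing the weight of $e$ by $v$ multiplies $L(\theta,\kappa A)$ by $\mathcal E_e(v)$. Bayes' formula therefore gives, for $\rho<1$,
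$$
\mathbb E\big[A_eF(A-e,x)\mid x\big]=\frac{\rho}{1-\rho}\,\mathbb E\big[(1-A_e)F(A,x)\mathcal E_e(\kappa)\mid x\big].\tag{3}
$$
This is an identity of Georgii–Nguyen–Zessin type [NZ79].

For $f\in C^2$ we have $\mathbb Ef(\kappa A_e)=f(0)+N^{-1}\int_0^1f'(s\kappa)ds$. Hence
$$
\frac{d}{d\kappa}\mathbb Ef(\kappa A_e)=\frac1N\int_0^1sf''(s\kappa)\,ds.\tag{4}
$$

**Lemma 1.** *We have $\Delta_N=\mathbb E[M_N\mid x]$, where*
$$
M_N=\frac1{\sqrt N}\Big(\sum_i\int_0^T\nabla_\theta B^i\,dw^i,\ \ \frac1N\sum_e\int_0^1s\,\mathcal E_e''\big(\kappa(s-A_e)\big)ds\Big)=\frac1{\sqrt N}\sum_i\int_0^TH^i_t\,dw^i_t .
$$
*The first $p$ rows of $H^i_t$ are $\nabla_\theta B^i_t$. Its last row is $N^{-1}\sum_{j\neq i}R_{ij,t}\phi_{ij,t}^\top$, where $R_{e,t}=Y_{e,t}+O(\kappa)$ in every $L^q$. All moments of $\Delta_N$ are bounded uniformly in $N$ and $\vartheta\in\Theta\times[1/N,\bar\kappa]$.*

*Proof.* Differentiating $L$ gives the $\theta$ component. For the $\kappa$ component, apply (4) to each edge in turn, with $f(v)=L(\theta,\kappa A)\mathcal E_e(v-\kappa A_e)$. This function does not depend on $A_e$.

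Differentiating $d\mathcal E_e(v)=v\mathcal E_e(v)dY_e$ twice in $v$ gives the martingale form, with
$$
R_{e,t}=\int_0^1s\,\big[2\mathcal E'_{e,t}(v)+v\mathcal E''_{e,t}(v)\big]_{v=\kappa(s-A_e)}\,ds .
$$
The bracket $\langle Y_e\rangle$ is bounded. The degree $n_i$ of vertex $i$ satisfies
$$
\mathbb E e^{c\kappa n_i}\le\exp\big((e^{c\kappa}-1)/\kappa\big)\le C_c .\tag{5}
$$
The moment bounds now follow from the Burkholder–Davis–Gundy and Jensen inequalities. ∎

## 3 Local Asymptotic Normality

### Main Results (Part I)

**Theorem 1.** *Suppose Assumption 1 holds. For each $\vartheta\in\Theta\times[0,\infty)$ there is a positive semidefinite matrix $I(\vartheta)$ with the following properties, along every admissible sequence $\vartheta_N\to\vartheta$ and under $P^N_{\vartheta_N}$.*

*(i) $\operatorname{Var}\Delta_N(\vartheta_N)\to I(\vartheta)$. For every $\varepsilon>0$ there is $f\in\mathrm{BL}(\mathcal C;\mathbb R^{p+1})$, depending only on $\vartheta$ and $\varepsilon$, such that*
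$$
\limsup_N\|\Delta_N(\vartheta_N)-G_N(f)\|_{L^2}\le\varepsilon .
$$

*(ii) $\Delta_N(\vartheta_N)\xrightarrow{\mathcal D}\mathcal N(0,I(\vartheta))$. If $h_N$ is bounded and $\vartheta_N'=\vartheta_N+h_N/\sqrt N$ is admissible, then*
$$
\mathcal L_N(\vartheta'_N)-\mathcal L_N(\vartheta_N)=h_N\cdot\Delta_N(\vartheta_N)-\tfrac12h_N^\top I(\vartheta)h_N+o_P(1),
$$
$$
\Delta_N(\vartheta_N')=\Delta_N(\vartheta_N)-I(\vartheta)h_N+o_P(1).
$$

Differentiating under the integral gives
$$
\nabla_\vartheta\mathbb E_\vartheta f(x^1)=\operatorname{Cov}(G_N(f),\Delta_N).\tag{6}
$$
Thus (i) identifies the information as
$$
h^\top I(\vartheta)h=\sup_{f\in\mathrm{BL}}\limsup_N\big\{2h\cdot\nabla_\vartheta\mathbb E_{\vartheta_N}f(x^1)-\operatorname{Var}G_N(f)\big\}.
$$
Averages over single trajectories therefore carry all the asymptotic information. Nothing is gained by searching the data for correlated pairs.

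**Theorem 2.** *Suppose Assumption 1 holds. Let $\bar x,\bar y$ be independent solutions of (1), driven by $w,w'$. Let $H_t(\bar x)$ have first $p$ rows $\nabla_\theta B(\theta,\bar x_t,\mu_t)$ and last row*
$$
\mathbb E\Big[\phi(\theta,\bar x_t,\bar y_t)^\top\Big(\int_0^t\phi(\theta,\bar x_s,\bar y_s)\cdot dw_s+\int_0^t\phi(\theta,\bar y_s,\bar x_s)\cdot dw'_s\Big)\Bigm|\bar x\Big].
$$
*Then $I(\theta,0)=\mathbb E\int_0^TH_tH_t^\top dt$, and in Case II, $\Delta_N-M_N\to0$ in $L^2$.*

In particular $I_{\theta\theta}(\theta,0)=I_T(\theta)$. If the mean degree is known and diverges, hiding the graph costs no information about $\theta$.

### Proof Overview

The difficulty is to evaluate $\mathbb E[M_N\mid x]$ in Case I. Identity (3) produces many random variables with zero conditional mean. We show that these variables, together with the observable sums $G_N(f)$, span a limiting Hilbert space of fluctuations. The form of this decomposition is inspired by Varadhan's nongradient method [Var93]. Case II is treated directly, and (ii) is then deduced from (i).

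### Variance Estimates

The *star* at $i$ is $S_i=(x^i,\sum_jA_{ij}\delta_{x^j})$. It belongs to the Polish space of pairs $S=(x,\eta)$, where $x\in\mathcal C$ and $\eta$ is a finite counting measure on $\mathcal C$. Stars of different degrees are at distance one. Otherwise, their distance is the root distance plus the optimal matching distance, capped at one. We also use the notation $G_N(r)$ for functions $r$ of stars.

Write $\Gamma$ for a matrix of the form
$$
\Gamma=C\exp\big(C\kappa(\operatorname{diag}(n_i)+A)\big),\qquad\text{and put }\gamma=\Gamma\mathbf 1 .
$$
The constant $C\ge1$ may increase between occurrences. Thus products of $\Gamma$, $\kappa A$ and $\kappa\operatorname{diag}(n_i)$ are bounded entrywise by another $\Gamma$. For random vectors, put $\|v\|_q^q=\mathbb EN^{-1}\sum_i|v_i|^q$.

**Lemma 2.** *We have $\|\Gamma v\|_q\le C_q\|v\|_{2q}$. Moreover, $2^{\operatorname{dist}(i,j)}\Gamma_{ij}$ is bounded by the $(i,j)$ entry of another $\Gamma$.*

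*Proof.* Let $W$ be the random walk with generator $\kappa(A-\operatorname{diag}(n_i))$. The Feynman–Kac formula gives
$$
(\Gamma v)_i=C\,\mathbb E_i\Big[e^{2\kappa\int_0^Cn_{W_s}ds}\,v_{W_C}\Big].
$$
The uniform law is stationary for $W$. Jensen's inequality, Cauchy–Schwarz and (5) give the first claim. For the second, double $C$ in the exponential series. ∎

By Gronwall's inequality, additive errors of sizes $e_j$ in the integral form of (2) move path $i$ by $\delta_i\le(\Gamma e)_i$ in the uniform norm. Since $\phi$ is bounded,
$$
\begin{aligned}
\min(\delta_i,1)&\le\Gamma_{io}&&\text{if }(x_0^o,w^o)\text{ is resampled},\\
\delta_i&\le\kappa(\Gamma_{io}+\Gamma_{io'})&&\text{if the edge }\{o,o'\}\text{ is added}.
\end{aligned}\tag{7}
$$
For the first bound, treat $x^o$ as an input to the other equations. In the second, $\Gamma$ may be computed without the new edge, and it increases when the edge is added.

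Writing $F^{(o)}$ for the value of $F$ after resampling at $o$, the Efron–Stein inequality gives
$$
\operatorname{Var}F\le\sum_o\mathbb E(F-F^{(o)})^2+\sum_e\mathbb E\big[A_e(F-F(A-e))^2\big].\tag{8}
$$

**Lemma 3.** *Let $\xi_i=x^i$, with any $\vartheta\in\Theta\times[1/N,\bar\kappa]$, or let $\xi_i=S_i$ in Case I.*

*(a) For a BL function $r$ of $\xi_i$, all moments of $G_N(r)$ are uniformly bounded.*

*(b) For every measurable $k$,*
$$
\operatorname{Var}\Big(N^{-3/2}\sum_{i\ne j}k(\xi_i,\xi_j)\Big)\le C\|k(\xi_1,\xi_2)\|_{L^8}^2 .
$$
*In particular, $\operatorname{Var}G_N(r)\le C\|r(\xi_1)\|^2_{L^8}$ for measurable $r$.*

*Proof.* (a) By (7), $G=G_N(r)$ changes by at most $C\gamma_o/\sqrt N$ at a vertex, and by at most $C\kappa(\gamma_o+\gamma_{o'})/\sqrt N$ at an edge. Applying (8) to $G^n$, with Hölder's inequality and Lemma 2, gives
$$
\mathbb EG^{2n}\le(\mathbb EG^n)^2+C_n\big(1+\|G\|_{L^{2n}}^{2n-2}\big).
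$$
Now induct over $n=1,2,4,\dots$

(b) Given $A$, the variable $k_{ij}=k(\xi_i,\xi_j)$ depends only on the paths in a set $U$. This set is $\{i,j\}$, together with their neighbours in the star case. In both cases $\sum_{u\in U}\Gamma_{uo}\le\Gamma_{io}+\Gamma_{jo}$, and the right side is at least one if $o\in U$.

*A comparison of laws.* Fix $A$ and the initial positions, and condition on the Brownian motions outside $U$. The paths outside $U$ are then non-anticipative functionals of $x^U$. So $x^U$ solves an SDE with unit noise and a bounded path-dependent drift.

Evaluate this drift along a fixed path. By Gronwall's inequality, moving the initial position of $o\notin U$ by $v$ changes its $u$-th component by at most $\Gamma_{uo}\min(|v|,1)$. Adding any edge $e$ changes it by at most $\kappa\sum_{o\in e}\Gamma_{uo}$.

Girsanov's theorem bounds the relative entropy of the two laws $P,P'$ of $x^U$ by $T/2$ times the sum of the squared changes. This also bounds their squared Hellinger distance. Hence
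$$
|Pf-P'f|\le\epsilon\,\big(\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\big),\tag{9}
$$
with $\epsilon=(\Gamma_{io}+\Gamma_{jo})\min(|v|,1)$ or $\epsilon=\kappa\sum_{o\in e}(\Gamma_{io}+\Gamma_{jo})$, respectively.

Put $a_{ij}=\mathbb E[k_{ij}^2\mid A]^{1/2}$ and $\bar a_i=N^{-1}\sum_{j\neq i}(a_{ij}+a_{ji})$. We split the variance of $F=\sum_{i\neq j}k_{ij}$ into three parts.

*Brownian motions.* Given $A$, the integrand of $dw^o$ in the martingale representation of $k_{ij}$ has $L^2(dt\otimes\mathbb P)$ norm at most $(\Gamma_{io}+\Gamma_{jo})a_{ij}$. For $o\in U$ this is the Itô isometry.

For $o\notin U$, first replace $k_{ij}$ by a smooth cylinder function of $x^U$. The integrand at time $t$ is then the gradient in $x^o_t$ of its conditional expectation. Apply (9) on $[t,T]$ and let $v\to0$. The bound extends to $k_{ij}$ by $L^2$ density. By Minkowski's inequality,
$$
\mathbb E\operatorname{Var}(F\mid A,x_0)\le N^2\sum_o\mathbb E(\Gamma\bar a)_o^2 .
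$$

*Initial positions.* Resampling $x_0^o$ changes $\mathbb E[k_{ij}\mid A,x_0]$ by at most $(\Gamma_{io}+\Gamma_{jo})a_{ij}$ in $L^2$ given $A$. This is trivial for $o\in U$, and follows from (9) otherwise. Efron–Stein gives the same bound as above.

*Edges.* Let $\pm$ refer to the graphs with and without $e$. Adding $e$ changes $\mathbb E[k_{ij}\mid A]$ by at most
$$
\kappa\sum_{o\in e}(\Gamma^-_{io}+\Gamma^-_{jo})(a^+_{ij}+a_{ij}^-).
$$
This follows from (9), except in the star case when $e$ meets $U$. There it is trivial, because $\kappa$ is bounded below. Sum the squared changes of $\mathbb E[F\mid A]$ with the Efron–Stein weights $\rho(1-\rho)$, and use $\Gamma^-\le\Gamma^+$. This gives
$$
\operatorname{Var}\mathbb E[F\mid A]\le C\kappa^2N^2\sum_o\mathbb E\big[(n_o+\lambda)(\Gamma\bar a)_o^2\big].
$$

By (5) and Lemma 2, the three parts total at most $CN^3\|\bar a\|_8^2\le CN^3\|k_{12}\|^2_{L^8}$. ∎

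### Case I: The Space of Fluctuations

**Lemma 4.** *In Case I the following hold, with $\nu$ and $\sigma$ depending only on $\vartheta$.*

*(a) $(S_1,S_2)$ converges in law to a pair $(S,S')$ with a product law $\nu\otimes\nu$.*

*(b) For $r\in\mathrm{BL}$, $\operatorname{Var}G_N(r)\to\sigma^2(r)\le C\|r\|^2_{L^8(\nu)}$. Thus $\sigma$ extends to a Hilbert seminorm on $L^8(\nu)$.*

*(c) Write $V_N\simeq r$ if $\operatorname{Var}(V_N-G_N(r'))\to\sigma^2(r-r')$ for all $r'\in\mathrm{BL}$. Suppose that $k_N(S_1,S_2)$ has bounded moments of all orders and converges in law, jointly with $(S_1,S_2)$, to $k(S,S')$. Then*
$$
N^{-3/2}\sum_{i\ne j}k_N(S_i,S_j)\simeq\int k(\cdot,S')\nu(dS')+\int k(S',\cdot)\nu(dS').
$$

*Proof.* (a) This is the local convergence of [ORS20, LRW23]. We recall the argument. By Lemma 2, solving (2) only on the ball of radius $R$ around $i$ changes $S_i$ by $O(2^{-R})$ in $L^2$. The balls around $1$ and $2$ converge in total variation to independent Poisson Galton–Watson trees cut at depth $R$. On a finite graph the solution is continuous in $\vartheta$. Let $N\to\infty$, and then $R\to\infty$.

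(b) We use the interpolation method of [Cha08]. Let $\omega$ collect the vertex inputs $(x_0^i,w^i)$ and the edge variables. Form $\omega^s$ by resampling each independently with probability $s$. For $F=\sum_ir(S_i)$, differentiating $\mathbb E[F(\omega)F(\omega^s)]$ in $s$ gives
$$
\operatorname{Var}G_N(r)=\frac12\int_0^1\Big(\mathbb E[D_1F(\omega)D_1F(\omega^s)]+(N-1)\rho(1-\rho)\,\mathbb E[D_{12}F(\omega)D_{12}F(\omega^s)]\Big)ds .
$$
Here $D_{12}$ switches $A_{12}$ from $0$ to $1$. The operator $D_1$ switches the input at vertex $1$ between two independent samples, the same two in both factors.

By (7) and Lemma 2, these differences are bounded in $L^4$. Vertices at distance more than $R$ from $\{1,2\}$ contribute $O(2^{-R})$ in $L^4$. The remaining terms converge jointly in law by the argument for (a), applied to the union of the two graphs. That union is an Erdős–Rényi graph of bounded mean degree with independent marks. So the integrand converges boundedly. The inequality follows from Lemma 3(b).

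(c) Suppose first that $k_N=r\otimes r'$ with $r,r'\in\mathrm{BL}$. Up to a constant, the sum is
$$
\mathbb Er'(S_1)\,G_N(r)+\mathbb Er(S_1)\,G_N(r')+N^{-1/2}G_N(r)G_N(r')+O(N^{-1/2}).
$$
The third term vanishes in $L^2$ by Lemma 3(a). In general, approximate $k$ in $L^8(\nu\otimes\nu)$ by a finite sum $k'$ of such products. Then $\|(k_N-k')(S_1,S_2)\|_{L^8}\to\|k-k'\|_{L^8}$, and Lemma 3(b) controls the error. ∎

Let $\mathbb H$ be the Hilbert space completion of $L^8(\nu)$ under $\sigma$, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathbb H_0$ be the closure of the BL functions of the root path. The relation $\simeq$ is linear. If $V_N\simeq r$ and $V_N'\simeq r'$, then $\operatorname{Cov}(V_N,V_N')\to\langle r,r'\rangle$.

Part (c) applies to every kernel used below. Each has bounded moments and is a continuous function of $\vartheta_N$, the two stars, $A_{12}$, and finitely many Itô integrals against $w^1,w^2$. The variable $A_{12}$ is almost surely a function of the stars, and tends to zero in probability. By (2), $w^i$ is a continuous function of $(\vartheta_N,S_i)$. The integrals are $L^2$ limits of Riemann sums, uniformly in $N$, and we define them under $\nu\otimes\nu$ as the limits of the same sums.

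In particular, each coordinate of $M_N$ satisfies $M_N^{(l)}\simeq s_l$ for some $s_l\in L^8(\nu)$.

### Case I: Decomposition of the Score

In this subsection $x$ and $y$ denote single paths. Let $\mu$ be the law of the root $x$ under $\nu$, and write $S\pm y=(x,\eta\pm\delta_y)$. The limit of $\mathcal E_{12}(\kappa)$ is $m(S,x')m(S',x)$, where
$$
m(S,y)=\exp\Big(\kappa\int_0^T\phi(\theta,x_t,y_t)\cdot dw_t-\frac{\kappa^2}2\int_0^T|\phi(\theta,x_t,y_t)|^2dt\Big).
$$
Put $\bar m(x,y)=\mathbb E_\nu[m(S,y)\mid x]$. By the Fatou and Jensen inequalities, $m$ and $\bar m$ have moments of all positive and negative orders. Define
$$
\Pi(dS,dy)=m(S,y)\bar m(y,x)\,\nu(dS)\mu(dy).
$$
Its $(x,y)$ marginal $\pi(dx,dy)=\bar m(x,y)\bar m(y,x)\mu(dx)\mu(dy)$ is symmetric. Taking expectations in (3) and letting $N\to\infty$ gives
$$
\int\sum_{y\in\eta}\psi(S-y,y)\,\nu(dS)=\lambda\Pi(\psi).\tag{10}
$$
This holds for $\psi\in\mathrm{BL}$, hence for all measurable $\psi\ge0$. Taking $\psi=1$ shows that $\Pi$ is a probability measure.

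For functions $r(S)$ and $\psi(S,y)$, define
$$
\begin{aligned}
\mathsf N\psi(S)&=\sum_{y\in\eta}\psi(S-y,y),&\quad \mathsf P\psi(S)&=\lambda\int\psi(S,y)m(S,y)\bar m(y,x)\mu(dy),\\
\nabla r(S,y)&=r(S+y)-r(S),&\operatorname{div}\psi&=\mathsf N\psi-\mathsf P\psi,\\
\mathsf Kr(x,y)&=\mathbb E_\Pi[r(S+y)\mid x,y],&\mathsf Tr&=r-\mathsf P\big((\mathsf Kr)^\top\big).
\end{aligned}
$$
Here $c^\top(x,y)=c(y,x)$, and functions of $(x,y)$ are viewed as functions of $(S,y)$. The degree has all moments under $\nu$. So by (10) and Hölder's inequality, each operator is bounded from $L^q$ to $L^{q'}$ whenever $1\le q'<q$.

We record three consequences of (10). First,
$$
\nu(r\,\mathsf Nc)=\lambda\pi(c\,\mathsf Kr),\qquad \nu(r\operatorname{div}\psi)=\lambda\Pi(\psi\nabla r).\tag{11}
$$

Second, call $r$ *centred* if $\mathbb E_\nu[r\mid x]=0$. Taking $r=f(x)$ and then $r=\mathsf Nc$ in the second identity shows that $\operatorname{div}\psi$ is centred, and that
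$$
\mathsf K\operatorname{div}\psi=\mathbb E_\Pi[\psi\mid x,y].\tag{12}
$$

Third,
$$
\nabla r=0\quad\Longrightarrow\quad r\text{ is a function of }x.\tag{13}
$$
Indeed, $\nu$ on stars of degree $n+1$ is equivalent to the image of $\nu|_{\{\text{degree }n\}}\otimes\mu$ under $(S,y)\mapsto S+y$. By induction, $r(x,\eta)=r(x,0)$ almost everywhere.

For $\psi\in\mathrm{BL}$, let
$$
T_N(\psi)=\frac1{\sqrt N}\sum_{i\ne j}\Big[A_{ij}\psi(S_i-x^j,x^j)-\frac\rho{1-\rho}(1-A_{ij})\psi(S_i,x^j)\mathcal E_{ij}(\kappa)\Big].
$$
By (3), $T_N(\psi)$ has conditional mean zero given the data. By Lemma 4(c) and (12), $T_N(\psi)\simeq\mathsf T\operatorname{div}\psi$.

**Proposition 5.** *The space $\mathbb H_0+\{\mathsf T\operatorname{div}\psi:\psi\in\mathrm{BL}\}$ is dense in $\mathbb H$.*

*Proof.* **Step 1: two covariance identities.** Let $r$ be centred and $g(x,y)$ symmetric, both with moments of all orders. We claim that
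$$
\mathsf Tr\perp\mathbb H_0,\qquad\langle\mathsf Tr,\mathsf Ng\rangle=2\lambda\,\pi(g\,\mathsf Kr).\tag{14}
$$

Suppose first that $r=\operatorname{div}\psi$, with $\psi,g\in\mathrm{BL}$. The first claim holds because $T_N(\psi)$ is uncorrelated with every function of the data. For the second, let $F=N^{-1/2}\sum_i\mathsf Ng(S_i)$. Adding the edge $\{i,j\}$, with the paths held fixed, increases $F$ by $2N^{-1/2}g(x^i,x^j)$. So (3) gives
$$
\mathbb E[T_N(\psi)F]=\frac{2(N-1)\rho}{1-\rho}\,\mathbb E\big[(1-A_{12})\psi(S_1,x^2)g(x^1,x^2)\mathcal E_{12}(\kappa)\big]\longrightarrow2\lambda\Pi(\psi g).
$$
By (12), this is (14).

Next, for $1<q<\infty$, the functions $\operatorname{div}\psi$ are dense among the centred functions in $L^q(\nu)$. Indeed, by (11) and (13), any element of the dual space that annihilates them is a function of $x$. So (14) extends to general $r$ and $g$ by continuity.

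**Step 2: the equation for an orthogonal vector.** Let $z\in\mathbb H$ be orthogonal to the space in the statement. By Lemma 4(b), there is $\zeta\in L^{8/7}(\nu)$ with $\langle z,r\rangle=\nu(\zeta r)$ for all $r\in L^8(\nu)$. It suffices to prove $\zeta=0$.

Since $z\perp\mathbb H_0$, the function $\zeta$ is centred. Define $a$ by $a^\top=\mathbb E_\Pi[\zeta(S)\mid x,y]$. Explicitly,
$$
a(x,y)=\frac{\mathbb E_\nu[\zeta(S')m(S',x)\mid x'=y]}{\bar m(y,x)}.\tag{15}
$$
By (11), (12) and the symmetry of $\pi$,
$$
0=\nu(\zeta\,\mathsf T\operatorname{div}\psi)=\lambda\Pi\big(\psi(\nabla\zeta-a)\big)
$$
for every $\psi\in\mathrm{BL}$. Hence $\nabla\zeta=a$. Since also $\nabla\mathsf Na=a$, (13) yields
$$
\zeta=\mathsf Na-\mathbb E_\nu[\mathsf Na\mid x],\qquad\mathsf K\zeta=a+a^\top=:g.\tag{16}
$$

**Step 3: integrability.** Fix $1<u<s<8/7$. By (15) and the Jensen and Hölder inequalities, for a suitable finite $q$,
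$$
\alpha(x):=\|a(x,\cdot)\|_{L^s(\mu)}\le\|\zeta\|_{L^{8/7}}\,\big\|m(S',x)/\bar m(x',x)\big\|_{L^q(\nu(dS'))}.
$$
So $\alpha$ has all moments. Write $n$ for the degree. Then $|\mathsf Na|^u\le n^{u-1}\mathsf N|a|^u$, and (10) gives
$$
\mathbb E_\nu[|\mathsf Na|^u\mid x]\le\lambda\int|a(x,y)|^u\,\mathbb E_\nu[(n+1)^{u-1}m(S,y)\mid x]\,\bar m(y,x)\,\mu(dy).
$$
By Hölder's inequality in $y$, the right side is at most $\alpha(x)^u$ times a function with all moments. By (16), $\mathbb E_\nu[|\zeta|^u\mid x]$ therefore has all moments. The conditional Hölder inequality in (15) now shows that $a$ has all moments. So does $\zeta$.

**Step 4: conclusion.** Put $r=\mathsf Pa-\mathbb E_\nu[\mathsf Pa\mid x]$. By (16), $\zeta=\operatorname{div}a+r$. By (12) and (16), $\mathsf Kr=g-a=a^\top$. Consequently
$$
\mathsf Tr=r-\mathsf Pa=-\mathbb E_\nu[\mathsf Pa\mid x]\in\mathbb H_0 .
$$
But $\mathsf Tr\perp\mathbb H_0$ by (14), so $\mathsf Tr=0$ in $\mathbb H$. The second identity in (14) gives
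$$
0=2\lambda\pi(ga^\top)=\lambda\pi(g^2).
$$
Thus $g=0$. Finally, $\nu(\zeta^2)=\nu(\zeta\,\mathsf Na)=\lambda\pi(ag)=0$. ∎

*Proof of Theorem 1(i) in Case I.* For each coordinate $l$, Proposition 5 gives $f_l,\psi_l\in\mathrm{BL}$, depending only on $\vartheta$ and $\varepsilon$, such that
$$
\limsup_N\|M_N^{(l)}-G_N(f_l)-T_N(\psi_l)\|_{L^2}\le\varepsilon/(p+1).
$$
Conditioning on the data removes $T_N(\psi_l)$, fixes $G_N(f_l)$, and turns $M_N$ into $\Delta_N$. This proves the approximation. Since $\operatorname{Var}G_N(f)$ converges and $\varepsilon$ is arbitrary, $\operatorname{Var}\Delta_N$ converges to a limit that depends only on $\vartheta$. ∎

### Case II: Proof of Theorem 1(i) and Theorem 2

Let $\bar x^i$ solve (1) with the inputs $(x_0^i,w^i)$, and let $\mu$ be their common law on $\mathcal C$. Insert these paths in (2). Given $\bar x^i$, the error in the $i$-th drift has mean $o(1)$ and variance $O(\kappa_N)$. Its higher moments are bounded by (5). Lemma 2 therefore gives $\sup_t|x^1_t-\bar x^1_t|\to0$ in every $L^q$.

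Put $\nu_i=\kappa_N\sum_jA_{ij}\delta_{x^j}$, and let $\epsilon_i$ be the bounded Lipschitz distance from $\nu_i$ to $\mu$. The coupling, Lemma 2 and the law of large numbers for empirical measures give $\|\epsilon\|_q\to0$ for every $q$.

By Lemma 1, the coupling, and the law of large numbers given $\bar x^1$, we have $H^1\to H(\bar x^1)$ in $L^2(dt\otimes\mathbb P)$. Hence $\operatorname{Var}M_N\to\mathbb E\int H H^\top dt$. Approximate $H$ in $L^2(dt\otimes\mu)$ by an adapted step process $H^\varepsilon$ whose values are BL functions of the path. By the Itô isometry, we may arrange that
$$
\limsup_N\Big\|M_N-N^{-1/2}\sum_i\int H^\varepsilon_t(x^i)dw^i_t\Big\|_{L^2}\le\varepsilon/2 .
$$

For single paths $x,y$, define
$$
g(x,y)=\int_0^T\big[H_t^\varepsilon(x)\phi(\theta_N,x_t,y_t)+H_t^\varepsilon(y)\phi(\theta_N,y_t,x_t)\big]dt,\qquad\bar g(x)=\int g(x,y)\mu(dy),
$$
$$
f_N(x)=\int_0^TH^\varepsilon_t(x)\big(dx_t-b(\theta_N,x_t)dt\big)-\bar g(x).
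$$
Then (2) gives
$$
\sum_i\int H^\varepsilon(x^i)dw^i=\sum_if_N(x^i)-V,\qquad V=\frac{\kappa_N}2\sum_{i,j}A_{ij}g(x^i,x^j)-\sum_i\bar g(x^i).
$$

We claim that $\operatorname{Var}V=o(N)$. Resample vertex $o$, mark the new quantities with primes, and put $g_i=g(x^i,\cdot)-g(x'^i,\cdot)$. By symmetry of $g$,
$$
V-V'=\tfrac12\sum_i(\nu_i+\nu_i'-2\mu)(g_i).
$$
Assumption 1 gives $\|g_i\|_{\mathrm{BL}}\le C\min(\delta_i,1)$. So (7) gives $|V-V'|\le C(\Gamma(\epsilon+\epsilon'))_o$. Removing an edge $\{o,o'\}$ changes $V$ by at most $C\kappa_N(\gamma_o+\gamma_{o'})$. Thus (8) and Lemma 2 yield
$$
\operatorname{Var}V\le CN(\|\epsilon\|_4^2+\kappa_N)=o(N).
$$

The functions $f_N$ converge uniformly to a continuous function of linear growth in $\sup_t|x_t-x_0|$. Approximate this limit in $L^8(\mu)$ by $f\in\mathrm{BL}$ and apply Lemma 3(b). We obtain $\limsup\|M_N-G_N(f)\|_{L^2}\le\varepsilon$. Conditioning on the data gives the same bound for $\Delta_N$. Since $\varepsilon$ is arbitrary, $\Delta_N-M_N\to0$ in $L^2$. ∎

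### Proof of Theorem 1(ii)

Write $I=I(\vartheta)$ and $h=h_N$. Let the index $s\in[0,1]$ refer to the parameter $\vartheta_N+sh/\sqrt N$. Part (i) holds along every admissible sequence, so it holds uniformly in $s$. A diagonal argument gives $f_N\in\mathrm{BL}$ with
$$
\sup_s\mathbb E_s|\Delta^s_N-G^s_N(f_N)|^2\to0 .
$$
By (6), the derivative in $s$ of $\sqrt N\,\mathbb E_sf_N(x^1)$ is $Ih+o(1)$, uniformly in $s$. With $G=G^0_N(f_N)$, it follows that
$$
\sup_s\mathbb E_s|\Delta_N^s-G+sIh|^2\to0.\tag{17}
$$

Put $X_s=Z_N^s\exp(-s\,h\cdot G+\tfrac12s^2h^\top Ih)$. Then $\partial_sX_s=h\cdot(\Delta^s_N-G+sIh)X_s$. For fixed $R$,
$$
\mathbb E_Q\big[\mathbf 1_{|G|\le R}|X_1-X_0|\big]\le C_R\int_0^1\mathbb E_s|\Delta^s_N-G+sIh|\,ds\to0.\tag{18}
$$
At $s=0$, the variable $G$ is tight and equals $\Delta_N^0+o_P(1)$. So (18) proves the expansion of $\mathcal L_N$.

By (17), $G$ is also tight at $s=1$. By (18),
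$$
\mathbb P_1(|G|\le R)=\mathbb E_0\big[\mathbf 1_{|G|\le R}\,e^{h\cdot G-h^\top Ih/2}\big]+o(1).
$$
Any fixed $h$ with positive last coordinate is admissible for large $N$. Letting $N\to\infty$ and then $R\to\infty$, every subsequential limit law of $\Delta_N^0$ has Laplace transform $e^{h^\top Ih/2}$ on this open half-space. That law is therefore $\mathcal N(0,I)$.

Le Cam's first lemma [vdV98, Chapter 6] now gives mutual contiguity of the laws at $s=0$ and $s=1$. The expansion of the score follows from (17) at $s=1$. ∎

## 4 Offline Parameter Estimation

Fix a compact convex set $\Theta_0\subset\Theta$ with nonempty interior, and put $\mathcal K_N=\Theta_0\times[1/N,\bar\kappa]$.

**Assumption 2.** There is $c>0$ such that, for all $\theta,\theta'\in\Theta_0$,
$$
\|B(\theta,\cdot,\mu_0)-B(\theta',\cdot,\mu_0)\|_{L^2(\mu_0)}\ge c|\theta-\theta'|,\qquad \beta(\theta):=\iint|\phi(\theta,x,y)|^2\mu_0(dx)\mu_0(dy)\ge c .
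$$

The MLE $\hat\vartheta_N$ maximises $\mathcal L_N$ over $\mathcal K_N$. It involves a sum over all graphs. We also consider a moment estimator, which combines optimal weighting [Han82] with Le Cam's discretised one-step method [vdV98, Section 5.7].

1. Let $u$ be the function constructed in Lemma 6 below. Choose $\tilde\vartheta_N$ to minimise $|N^{-1}\sum_iu(x^i)-\mathbb E_\vartheta u(x^1)|$ over a maximal $N^{-1/2}$-separated subset of $\mathcal K_N$.

2. Enumerate the sines and cosines of the finite sums $\sum_l\xi_l\cdot x_{t_l}$, with rational $\xi_l$ and $t_l/T$. Let $F$ be the vector of the first $k_N$ of them, for any $k_N\to\infty$. Evaluate $D=\nabla_\vartheta\mathbb E_\vartheta F(x^1)$ and $\Sigma=\operatorname{Var}_\vartheta G_N(F)$ at $\tilde\vartheta_N$, and set
$$
\check\vartheta_N=\tilde\vartheta_N+(D^\top\Sigma^+D)^+D^\top\Sigma^+\Big(\frac1N\sum_iF(x^i)-\mathbb E_{\tilde\vartheta_N}F(x^1)\Big).
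$$

Here $+$ denotes the pseudo-inverse, and $\check\vartheta_N$ is not constrained to lie in $\mathcal K_N$. The data enter only through empirical averages. The other ingredients are moments of the forward model (2) and their derivatives.

### Main Results (Part II)

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\vartheta_N\in\mathcal K_N$ converge to $\vartheta$. Then $I(\vartheta)$ is positive definite, and under $P^N_{\vartheta_N}$,*
$$
\sqrt N(\check\vartheta_N-\vartheta_N)=I(\vartheta)^{-1}\Delta_N(\vartheta_N)+o_P(1)\xrightarrow{\mathcal D}\mathcal N\big(0,I(\vartheta)^{-1}\big).
$$
*The sequence $\sqrt N(\hat\vartheta_N-\vartheta_N)$ is tight. It has the same expansion if $\sqrt N\operatorname{dist}(\vartheta_N,\partial\mathcal K_N)\to\infty$. If $\kappa_N$ is known, these statements hold for $\theta$ alone, with $\Theta_0$ and $I_{\theta\theta}$ in place of $\mathcal K_N$ and $I$.*

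Away from the boundary, Theorem 1 and the convolution theorem [vdV98, Chapter 8] show that this covariance is optimal among regular estimators.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. Let $\theta$ be interior to $\Theta_0$, let $\lambda_N\in[1/\bar\kappa,N]$, and suppose $\sqrt N/\lambda_N\to c\in[0,\infty]$. Write $I=I(\theta,0)$, and let $\Phi$ be the standard normal distribution function. Then*
$$
\big\|P^N_{\theta,1/\lambda_N}-P^N_{\theta,1/N}\big\|_{\mathrm{TV}}\longrightarrow2\Phi\big(\tfrac c2\sqrt{I_{\kappa\kappa}}\big)-1 .
$$
*If $c<\infty$, the mean-field MLE $\hat\theta^{\mathrm{mf}}_N$ over $\Theta_0$, applied to data from the random graph, satisfies*
$$
\sqrt N(\hat\theta_N^{\mathrm{mf}}-\theta)\xrightarrow{\mathcal D}\mathcal N\big(c\,I_{\theta\theta}^{-1}I_{\theta\kappa},\,I_{\theta\theta}^{-1}\big).
$$

The scale $\sqrt N$ appears in [SY26] for fluctuations of the empirical measure. Theorem 4 concerns the joint law of all $N$ paths. For $\lambda_N\gg\sqrt N$, every limit theorem in distribution for a statistic of the IPS transfers to the hidden graph. For $\lambda_N\ll\sqrt N$, Theorem 3 estimates the mean degree with relative error of order $\lambda_N/\sqrt N$.

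### Proofs

**Lemma 6.** *Under Assumptions 1 and 2, there are a vector $u$ of BL functions on $\mathcal C$ and constants $c,C>0$ such that, for large $N$ and all $\vartheta,\vartheta'\in\mathcal K_N$,*
$$
c|\vartheta-\vartheta'|\le|\mathbb E_\vartheta u(x^1)-\mathbb E_{\vartheta'}u(x^1)|\le C|\vartheta-\vartheta'|.
$$

*Proof.* By (6) and Lemmas 1 and 3,
$$
|\nabla_\vartheta\mathbb E_\vartheta f(x^1)|\le C\|f(x^1)\|_{L^8}.\tag{19}
$$
This gives the upper bound.

The difference quotients of $\theta\mapsto B(\theta,\cdot,\mu_0)$ on $\Theta_0$ form a relatively compact subset of $L^2(\mu_0)$, bounded away from zero. So there is a matrix-valued $g\in\mathrm{BL}$ for which $\Psi(\theta)=\int g(x)B(\theta,x,\mu_0)\mu_0(dx)$ satisfies $|\Psi(\theta)-\Psi(\theta')|\ge c|\theta-\theta'|$. For a small time $t$, put
$$
u_1(x)=t^{-1}g(x_0)(x_t-x_0),\qquad u_2(x)=t^{-2}|x_t-x_0|^2,\qquad m_k(\vartheta)=\mathbb E_\vartheta u_k(x^1).
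$$

*Derivatives in $\theta$.* Differentiate (2) pathwise. By Lemma 2, $\nabla_\theta x^1_t=t\nabla_\theta B^1_0+O(t^{3/2})$ in $L^2$. Also $x^1_t-x^1_0=w^1_t+O(t)$ in $L^2$, and $w^1_t$ is independent of $\nabla_\theta B^1_0$. Hence
$$
\nabla_\theta m_1=\nabla\Psi+O(\sqrt t+1/N),\qquad\nabla_\theta m_2=O(1).
$$

*Derivatives in $\kappa$.* By (4) and exchangeability,
$$
\partial_\kappa m_k=\frac{N-1}{2N}\int_0^1s\,\mathbb E\Big[\sum_i\partial^2_{J_{12}}u_k(x^i)\Big|_{J_{12}=s\kappa}\Big]ds .
$$
Let $\dot x,\ddot x$ be the first two pathwise derivatives in $J_{12}$. Compute $\Gamma$ with the edge $\{1,2\}$ present. Gronwall's inequality for the two variational equations gives
$$
\Big|\dot x^i_t-\int_0^t(\mathbf 1_{i=1}\phi_{12}+\mathbf 1_{i=2}\phi_{21})\Big|+|\ddot x^i_t|\le t^2(\gamma_1+\gamma_2)(\Gamma_{i1}+\Gamma_{i2}).
$$
The required moments are bounded, since $\mathbb E[\gamma_1^q\mid A_{12}=1]=\frac N{N-1}\mathbb E[\kappa n_1\gamma_1^q]$. Now use
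$$
\partial^2_{J_{12}}|x^i_t-x^i_0|^2=2|\dot x^i_t|^2+2(x^i_t-x_0^i)\cdot\ddot x^i_t,\qquad \mathbb E\big[|x^i_t-x^i_0|\mid A\big]\le C\sqrt t\,(1+\kappa n_i).
$$
We obtain
$$
\partial_\kappa m_1=O(t),\qquad\partial_\kappa m_2=(1-1/N)\beta(\theta)+O(\sqrt t).
$$

*Conclusion.* For small $t$ and large $N$, the increments between two points of $\mathcal K_N$ satisfy
$$
|\theta-\theta'|\le C|m_1-m_1'|+Ct|\kappa-\kappa'|,\qquad|\kappa-\kappa'|\le C|m_2-m_2'|+C|\theta-\theta'|,
$$
with $C$ independent of $t$. Fixing $t$ with $C^2t<1/2$ gives the lower bound for $(u_1,u_2)$. Finally, multiply by a Lipschitz cutoff in $|x_t-x_0|$ to obtain $u\in\mathrm{BL}$. By (19), the lower bound survives if the cutoff level is large enough. ∎

*Proof of Theorem 3.* **Nondegeneracy.** By Lemma 6, (6) and Lemma 3,
$$
c|h|\le|\operatorname{Cov}(G_N(u),h\cdot\Delta_N)|\le C\big(h^\top\operatorname{Var}(\Delta_N)h\big)^{1/2}.
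$$
So $I=I(\vartheta)$ is positive definite.

**The moment estimator.** Lemmas 3 and 6 give $\mathbb E|\tilde\vartheta_N-\vartheta_N|^2\le C/N$. A ball of radius $R/\sqrt N$ contains a bounded number of grid points. It therefore suffices to replace $\tilde\vartheta_N$ by a deterministic sequence $\vartheta_N'=\vartheta_N+h_N/\sqrt N$ with $h_N$ bounded.

Work under $\vartheta_N'$. By (6), $D^\top\Sigma^+G_N(F)$ is the $L^2$ projection of $\Delta_N$ onto the coordinates of $G_N(F)$. The span of our sines and cosines is dense in $L^8(\mu)$, where $\mu$ is the limit law of $x^1$. By Theorem 1(i) and Lemma 3(b), the projection error tends to zero. Hence $D^\top\Sigma^+D\to I$. Contiguity and Theorem 1(ii) now give, under $\vartheta_N$,
$$
\sqrt N(\check\vartheta_N-\vartheta_N)=h_N+I^{-1}\big(\Delta_N(\vartheta_N)-Ih_N\big)+o_P(1).
$$

**The MLE.** We follow the likelihood-field method of [IH81]. Let $\Lambda(h)=Z_N(\vartheta_N+h/\sqrt N)/Z_N(\vartheta_N)$ on $\Omega_N=\sqrt N(\mathcal K_N-\vartheta_N)$. Use the index $h$ for the corresponding parameter. The convex domains $\Omega_N$ satisfy a uniform interior cone condition. For $n>p+1$, the Sobolev inequality applied to $\Lambda^{1/n}$ gives
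$$
\sup_{|h|\ge R}\Lambda(h)\le C\int_{\Omega_N\cap\{|h|\ge R-1\}}\Lambda(h)\big(1+|\Delta_N^h|^n\big)dh .
$$

Let $E=\{|G_N(u)|\le R_0\}$, with centring at $\vartheta_N$. Lemmas 6 and 3(a) give $\mathbb P_h(E)\le C_q|h|^{-q}$ for every $q$, once $|h|\ge2R_0/c$. By Lemma 1 and Cauchy–Schwarz, for large $R$,
$$
\mathbb E_0\Big[\mathbf 1_E\sup_{|h|\ge R}\Lambda(h)\Big]\le C\int_{\Omega_N\cap\{|h|\ge R-1\}}\mathbb P_h(E)^{1/2}dh\le C/R .
$$
Since $\mathbb P_0(E^c)\le C/R_0^2$ and $\Lambda(0)=1$, the maximiser is tight.

Under the boundary condition, $\Omega_N$ eventually contains every fixed ball. On such a ball, Lemma 1 bounds $\mathbb E_0\|\Lambda^{1/n}\|^n_{W^{1,n}}$. So $\Lambda^{1/n}$ is tight in the uniform norm, and the expansion in Theorem 1(ii) is locally uniform in $h$. Its quadratic term is strictly concave. The maximiser is therefore $I^{-1}\Delta_N(\vartheta_N)+o_P(1)$.

If $\kappa_N$ is known, the same arguments apply with the last coordinate of $h$ set to zero. ∎

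*Proof of Theorem 4.* Suppose $c<\infty$. Apply Theorem 1 at $(\theta,1/N)$ with $h_N\to(0,c)$. The log-likelihood ratio converges to $\mathcal N(-v/2,v)$, where $v=c^2I_{\kappa\kappa}$. This gives the total variation limit.

By Theorem 3 with $\kappa_N=1/N$ known, $\sqrt N(\hat\theta^{\mathrm{mf}}_N-\theta)=I_{\theta\theta}^{-1}\Delta_N^\theta+o_P(1)$ under the IPS. Le Cam's third lemma [vdV98, Chapter 6] gives the stated shift.

If $c=\infty$, Lemma 6 separates the two means of $N^{-1/2}\sum_iu(x^i)$ by a diverging amount. The variances are bounded by Lemma 3, so the total variation distance tends to one. ∎

## 5 Example: Stochastic Kuramoto Model

Take $d=1$, $b=0$ and $\phi(\theta,x,y)=\theta\sin(y-x)$, with $\Theta$ a bounded interval in $(0,\infty)$. Let $\mu_0$ have density $(1+2r\cos x)/2\pi$ on $[-\pi,\pi]$, where $0<r\le1/2$. Then $B(\theta,x,\mu_0)=-\theta r\sin x$ and $\beta(\theta)=\theta^2/2$, so both assumptions hold.

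Applying Itô's formula in Theorem 2 gives, as $T\to0$,
$$
I_{\theta\theta}=\tfrac12r^2T+o(T),\qquad I_{\theta\kappa}=-\tfrac14\theta^2r^2T^2+o(T^2).
$$
For short horizons and $0<c<\infty$, the shift in Theorem 4 is therefore nonzero, and equals $-c\,\theta^2T/2+o(T)$. On a graph with mean degree of order $\sqrt N$, the mean-field MLE underestimates the coupling by a non-vanishing fraction of its standard error.

## 6 Summary

### Conclusions

- For bounded smooth coefficients and a fixed horizon, diffusions on a hidden Erdős–Rényi graph form an LAN family in the drift parameter and the inverse mean degree, from bounded degree to the complete graph.
- Averages over single trajectories carry all the asymptotic information. Under Assumption 2, a moment estimator attains the information bound.
- Under Assumption 2, the data are asymptotically indistinguishable from the IPS exactly when $\lambda\gg\sqrt N$.
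- Unbounded coefficients, growing horizons and online estimation are not covered here.

## Bibliography

[BBW16] S. Bhamidi, A. Budhiraja, and R. Wu. Weakly interacting particle systems on inhomogeneous random graphs. arXiv:1612.00801, 2016.

[Cha08] S. Chatterjee. A new method of normal approximation. *The Annals of Probability*, 36, 2008.

[CLO24] J. Chevallier, E. Löcherbach, and G. Ost. Inferring the dependence graph density of binary graphical models in high dimension. arXiv:2406.07066, 2024.

[CLP22] F. Coppini, E. Luçon, and C. Poquet. Central limit theorems for global and local empirical measures of diffusions on Erdős–Rényi graphs. arXiv:2206.06655, 2022.

[DF16] S. Delattre and N. Fournier. Statistical inference versus mean field limit for Hawkes processes. *Electronic Journal of Statistics*, 10, 2016.

[DGL16] S. Delattre, G. Giacomin, and E. Luçon. A note on dynamical models on random graphs and Fokker–Planck equations. arXiv:1607.05224, 2016.

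[DH23] L. Della Maestra and M. Hoffmann. The LAN property for McKean–Vlasov models in a mean-field regime. *Stochastic Processes and their Applications*, 155, 2023.

[Han82] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50, 1982.

[IH81] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[Kas90] R. A. Kasonga. Maximum likelihood theory for large interacting systems. *SIAM Journal on Applied Mathematics*, 50(3):865–875, 1990.

[LGD26] D. Liu, T. Gao, and J. Duan. Joint discovery of graph structure and dynamics in stochastic interacting particle systems. arXiv:2606.18279, 2026.

[LRW23] D. Lacker, K. Ramanan, and R. Wu. Local weak convergence for sparse networks of interacting processes. *The Annals of Applied Probability*, 33, 2023.

[NPK26] O. Nash, G. A. Pavliotis, and N. Kantas. Likelihood-based inference for multi-species stochastic interacting particle systems. arXiv:2612.03975, 2026.

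[NZ79] X. X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. *Mathematische Nachrichten*, 88, 1979.

[OR18] R. I. Oliveira and G. Reis. Interacting diffusions on random graphs with diverging degrees: hydrodynamics and large deviations. arXiv:1807.06898, 2018.

[ORS20] R. I. Oliveira, G. H. Reis, and L. M. Stolerman. Interacting diffusions on sparse graphs: hydrodynamics from local weak limits. *Electronic Journal of Probability*, 25, 2020.

[SKP26] L. Sharrock, N. Kantas, and G. A. Pavliotis. Efficient online learning in interacting particle systems. arXiv:2602.20875, 2026.

[SKPP] L. Sharrock, N. Kantas, G. A. Pavliotis, and P. Parpas. Parameter estimation for the McKean–Vlasov stochastic differential equation. Presentation slides.

[SKPP23] L. Sharrock, N. Kantas, P. Parpas, and G. A. Pavliotis. Online parameter estimation for the McKean–Vlasov stochastic differential equation. *Stochastic Processes and their Applications*, 162:481–546, 2023.

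[SY26] M. Shkolnikov and L. C. Yeung. Universal central limit theorem for non-exchangeable interacting diffusions. arXiv:2607.07598, 2026.

[Var93] S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions II. In *Asymptotic Problems in Probability Theory: Stochastic Models and Diffusions on Fractals*. Longman, 1993.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
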